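# Matrix Completion at the Dimension of the Grassmannian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once one factor is eliminated, completing an $m\times n$ matrix of rank $r$ is a problem on a Grassmannian of dimension $r(m-r)$, to which a column with $r+s$ observed entries contributes $s$ equations. We show that this system can be solved in polynomial time with asymptotically as many equations as unknowns. We assume a uniformly random column space, well-conditioned Gaussian columns, $\mathrm{polylog}(m)\le r\le m/2$, and at most $r+r/\mathrm{polylog}(m)$ randomly placed observations per column. In particular, $r+1$ entries from each of $(1+\tilde O(r^{-1/10}))\,r(m-r)$ columns suffice, while no method recovers the column space from fewer than $r(m-r)$ such columns. The proof compares the Riemannian Hessian at the ground truth with its fully observed counterpart. It then constructs a modified cost with no spurious local minimum on a dense chart of the Grassmannian.

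## 1 Introduction

Matrix completion asks for a matrix of low rank given some of its entries (Candès and Recht, 2009). Practical methods usually write the unknown $m\times n$ matrix of rank $r$ as $XY^\top$ and fit the factors by least squares. The factor $Y$ can be eliminated column by column, which leaves a cost on the Grassmannian $\mathrm{Gr}(m,r)$.

Ahn and Suarez (2021) studied this cost through principal angles when every entry is observed. Their experiments with random singular vectors suggest that the picture survives subsampling until the sampling rate becomes very small. They asked for a theory of the partially observed case and for its algorithmic consequences.

The Grassmannian formulation suggests where the limit should be. The first $r$ observed entries of a column are spent on its row of $Y$. Each further entry gives one equation for the column space, and we call these entries the *surplus* of the column. The total surplus must reach
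$$N:=\dim\mathrm{Gr}(m,r)=r(m-r).$$

For wide matrices, this is a much finer measure than the ratio of observed entries to the $nr+N$ degrees of freedom. An oversampling ratio of $1+\varepsilon$ still gives each column a surplus of about $\varepsilon r$, and the total $\varepsilon rn$ is far larger than $N$ when $n\gg m$. In the extreme case, each column has $r+1$ entries and there are about $N$ columns. The local least-squares problems are then nearly singular, and the global polynomial system is nearly square.

In this work, we show that the Grassmannian count is asymptotically the threshold for efficient recovery in a random model. Suppose that

- the column space is uniformly random, with $\mathrm{polylog}(m)\le r\le m/2$;
- the columns are Gaussian, with bounded condition number;
- the positions in each column are uniformly random, and every surplus is at most $r/\mathrm{polylog}(m)$.

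Then a total surplus of $(1+o(1))N$ allows recovery to any accuracy in polynomial time, and a total surplus below $N$ makes exact recovery impossible (Theorem 4 and Proposition 3). With $r+1$ entries per column, the oversampling ratio is $1+\tilde O(r^{-11/10})$. The bound on the surpluses forces $n\ge m\,\mathrm{polylog}(m)$, so our results concern wide matrices.

Two geometric statements lie behind this. First, at the ground truth, the Hessian of the partially observed cost is comparable to the fully observed one, with Marchenko–Pastur constants (Theorem 7). Second, after we reweight the residuals and place one convex constraint on the eliminated factor, the ground truth is the only local minimum on a dense chart (Theorem 9).

### 1.1 Related work

The single-Grassmannian formulation goes back to Dai et al. (2011) and Boumal and Absil (2015). The closest work to ours is that of Pimentel-Alarcón, Boston and Nowak (2016). They studied when $r(m-r)$ columns with $r+1$ entries each determine the subspace up to finitely many choices; see also Tsakiris (2020). They noted that recovery in this regime may require solving a computationally impractical polynomial system. Theorem 4 solves such systems for random instances with a vanishing fraction of extra columns.

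A long line of efficient algorithms includes Keshavan et al. (2010) and Cai, Lu and You (2026). It recently reached the minimax order $\mu rn\log n$ for $\mu$-incoherent matrices (Hariri, 2026a,b; Yan et al., 2026). These results cover deterministic matrices, which ours do not, but they use order $r\log n$ entries per column. With very few entries per column, the subspace can still be estimated approximately (Cai et al., 2021; Cao et al., 2023; Zhang et al., 2026). Kabashima et al. (2016) predicted efficient recovery at the leading-order parameter count by non-rigorous methods. Peled and Peleg (2024) proved a non-algorithmic counting threshold for the related problem of graph rigidity.

Our main external tool is the intrinsic freeness theorem of Bandeira, Boedihardjo and van Handel (2023). Its use for smallest singular values follows Brailovskaya and van Handel (2024). The row-deletion argument of Section 4.1 is modelled on reverse iterative volume sampling (Dereziński and Warmuth, 2018), although our sampling is uniform. Moving the spectral parameter along the way is the method of characteristics (see von Soosten and Warzel, 2019). Section 5 uses the usual covariance estimator for missing data (Lounici, 2014) and a leave-one-entry-out regression in the spirit of Gamarnik and Misra (2016).

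### 1.2 Setting and notations

**Setting.** Let $M=U\Sigma V^\top$. Here $U\in\mathbb R^{m\times r}$ is a uniformly random orthonormal matrix, $V\in\mathbb R^{n\times r}$ is standard Gaussian, and $\Sigma$ is a fixed diagonal matrix with diagonal entries in $[1,\kappa]$. We freely replace $U$ by another orthonormal basis of $\mathrm{col}(U)$. Column $j$ is then $Uv_j$, with $v_j\sim\mathcal N(0,\Xi)$ and $I\preceq\Xi\preceq\kappa^2I$.

Column $j$ is observed on a uniformly random set $\Omega_j\subseteq[m]$ of prescribed size $k_j$. These sets, $U$ and $V$ are independent. Let $\mu_j$ be the observed part of the column and $s_j=\max(k_j-r,0)$ its surplus. Bernoulli sampling has this form conditionally on the column counts.

Put $L=\kappa\log m$. Except in Proposition 3, we assume that $m$ is large and that
$$r\le m/2,\qquad 0<\varepsilon\le1,\qquad 1\le s:=\max_js_j\le \varepsilon^{10}r/L^{C_0},\tag{A}$$
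where $C_0$ is a large absolute constant, chosen last. In particular, $r\ge L^{C_0}$.

**Other notations.** The letters $c,C$ denote positive absolute constants. We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le L^Cb$ with $C$ independent of $C_0$. For positive semidefinite matrices, $\lesssim$ refers to the semidefinite order, and $A=(1\pm\delta)B$ means $(1-\delta)B\preceq A\preceq(1+\delta)B$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(m^{-D})$ for every fixed $D$.

We write $A_T$ for the rows of $A$ indexed by $T$, and $T-i$ for $T\setminus\{i\}$. Objects indexed by $T$ are padded with zeros when needed. The operator norm is $\|\cdot\|$, the pseudoinverse is $A^+$, and
$$\|E\|_\diamond:=\max\Big\{\|E\|,\ \sqrt{m/r}\,\max_i\|e_i^\top E\|\Big\}.$$

## 2 Background on random subspaces

### 2.1 Charts and principal angles

For an orthonormal $X_0\in\mathbb R^{m\times r}$, let
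$$\mathcal X=\{X\in\mathbb R^{m\times r}:X_0^\top X=I\}.\tag{2.1}$$
The map $X\mapsto\mathrm{col}(X)$ identifies this affine space with the subspaces whose principal angles to $X_0$ are all below $\pi/2$. These form a dense open subset of $\mathrm{Gr}(m,r)$. Every $X\in\mathcal X$ has singular values at least one. Hence the principal angles $\Theta$ between $X,X'\in\mathcal X$ satisfy $\|\sin\Theta\|_F\le\|X-X'\|_F$.

### 2.2 Matrix concentration

All dimensions in this subsection are polynomial in $m$. Let $Z_j$ be independent matrices with $\|Z_j\|\le b$, and let $\sigma^2$ bound both $\|\sum\mathbb EZ_jZ_j^\top\|$ and $\|\sum\mathbb EZ_j^\top Z_j\|$. The matrix Bernstein inequality (Tropp, 2012) gives, w.o.p.,
$$\Big\|\sum_j(Z_j-\mathbb EZ_j)\Big\|\lesssim\sigma+b.\tag{2.2}$$
For positive semidefinite summands one may take $\sigma^2=b\|\sum\mathbb EZ_j\|$, so $\|\sum Z_j\|\lesssim\|\sum\mathbb EZ_j\|+b$. This also holds for sampling without replacement (Gross and Nesme, 2010). Thus, for fixed $E$ and a uniform set $T$ of size at most $2r$, w.o.p.
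$$\|E_T\|\lesssim\sqrt{r/m}\,\|E\|_\diamond.\tag{2.3}$$

We also apply (2.2) to summands whose bounds hold only w.o.p. Our summands have polynomially bounded second moments. Setting them to zero on the exceptional events therefore changes their means by $O(m^{-D})$ for every $D$, and we do this without comment.

**Lemma 1 (singular values).** *Let $J=\sum_ag_aA_a$, where the $g_a$ are independent standard Gaussians and the $A_a$ are orthogonal in the trace inner product, with $\|A_a\|_F^2\le s$. Suppose that $\mathbb EJJ^\top\preceq rI$ and $\gamma_-^2I\preceq\mathbb EJ^\top J\preceq\gamma_+^2I$, where $s\le r\le\gamma_+^2$. Then, w.o.p., every unit vector $x$ satisfies*
$$\gamma_--\sqrt r-\tilde O(s^{1/4}\gamma_+^{1/2})\le\|Jx\|\le\gamma_++\sqrt r+\tilde O(s^{1/4}\gamma_+^{1/2}).$$

*Proof.* We use the following theorem of Bandeira, Boedihardjo and van Handel (2023). Let $H=H_0+\sum g_aH_a$ be self-adjoint of order $d$, and obtain $H_{\rm free}$ by replacing the $g_a$ with free standard semicircular variables. With probability at least $1-e^{-t^2}$, every eigenvalue of $H$ is within
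$$\zeta=C\big(v^{1/2}\sigma^{1/2}\log^{3/4}d+vt\big)$$
of the spectrum of $H_{\rm free}$. Here $\sigma^2=\|\sum_{a\ge1} H_a^2\|$, and $v^2$ is the norm of the covariance matrix of the entries of $H$.

The distance $\zeta$ does not depend on $H_0$, so we may take $t=\log m$ and
$$H=\begin{pmatrix}2\zeta I&J\\J^\top&-2\zeta I\end{pmatrix}.$$
Then $v^2\le2s$ and $\sigma\le\gamma_+$, which gives $\zeta\lesssim s^{1/4}\gamma_+^{1/2}$.

For $x>0$, a Schur complement shows that $-x$ is in the spectrum of $H$ exactly when $x^2-4\zeta^2$ is in that of $J^\top J$. The same holds in the free model. Negative eigenvalues of $H$ are at most $-2\zeta$, so the free spectral points that approximate them are negative. Hence the spectrum of $(J^\top J)^{1/2}$ lies within $3\zeta$ of that of $(J_{\rm free}^*J_{\rm free})^{1/2}$.

Realize the semicircular variables as $l_a+l_a^*$, where the creation operators on Fock space satisfy $l_a^*l_b=\delta_{ab}$. Then $J_{\rm free}=J_1+J_2$ with $J_1=\sum A_a\otimes l_a$ and $J_2=\sum A_a\otimes l_a^*$. We have $J_1^*J_1=\mathbb EJ^\top J\otimes1$ and $J_2J_2^*=\mathbb EJJ^\top\otimes1$. The triangle inequality finishes the proof. ∎

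### 2.3 Row subsets

For $T\subseteq[m]$ and $\lambda>0$, define
$$R_T(\lambda)=(U_TU_T^\top+\lambda I)^{-1},\qquad S_T(\lambda)=(U_T^\top U_T+\lambda I)^{-1}.$$

**Lemma 2.** *W.o.p., $\|U_B\|^2\le C(r+|B|\log m)/m$ for all $B\subseteq[m]$, and hence $\|U\|_\diamond\le C$. For each fixed $T$ of size $t$, the following also hold w.o.p.*

1. *If $t\le r-r^{2/3}/2$, the $t$ singular values of $U_T$ lie between $c(r-t)/\sqrt{mr}$ and $C\sqrt{r/m}$.*
2. *If $\ell$ is an integer with $\log^4m\le\ell\le r/4$, and $t\ge r-\ell$ and $\lambda\ge\ell^2/(mr)$, then $\lambda\operatorname{Tr}S_T(\lambda)\le C\sqrt{\lambda mr}$ and $\lambda\operatorname{Tr}R_T(\lambda)\ge c\ell$.*

*Proof.* Write $U=G(G^\top G)^{-1/2}$, where $G$ has independent $\mathcal N(0,1/m)$ entries. The singular values of a standard $a\times b$ Gaussian matrix lie in $[\,|\sqrt a-\sqrt b|-x,\sqrt a+\sqrt b+x]$ with probability at least $1-2e^{-x^2/2}$. Those of $G$ therefore lie in $[1/4,2]$, and it suffices to prove the lemma for $G$. The same estimate gives part 1 and, by a union bound, the first assertion.

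For part 2 we use a theorem of Szarek (1991). For $l\le q/2$, the $l$-th smallest singular value of a standard $q\times q$ Gaussian matrix lies in $[cl/\sqrt q,Cl/\sqrt q]$ with probability at least $1-Ce^{-cl^2}$.

Make $G_T$ an $r\times r$ matrix by deleting rows or by adding at most $\ell$ rows. This lowers $\lambda\operatorname{Tr}S_T$ by at most $\ell$, so
$$\lambda\operatorname{Tr}S_T\le\ell+\log m+\sum_{l\ge1}\min(1,C\lambda mr/l^2)\le C\sqrt{\lambda mr}.$$
Next, embed $G_T$ in a square Gaussian matrix of order $\max(t,r)$. By interlacing, the $\ell$-th smallest eigenvalue of $G_TG_T^\top$ is at most the $2\ell$-th smallest squared singular value of this square matrix. That value is at most $C\lambda$, which gives the lower bound. ∎

Suppose that a property of $(U,T)$ holds w.o.p. for each fixed $T$. By Markov's inequality, w.o.p. over $U$, it holds for all but an $m^{-D}$ fraction of the sets $T$ of each size. We condition on such a $U$ from now on, so expectations are over the sampling sets and the coefficients $v_j$.

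## 3 Matrix completion over a Grassmann manifold

For orthonormal $X\in\mathbb R^{m\times r}$, the partially and fully observed costs are
$$f(X)=\frac12\sum_j\min_y\|X_{\Omega_j}y-\mu_j\|^2,\qquad f_{\rm full}(X)=\frac12\|(I-XX^\top)M\|_F^2.$$
We first record the standard dimension count.

**Proposition 3 (lower bound).** *If $\sum_js_j<N$, every measurable estimator equals $\mathrm{col}(U)$ with probability zero.*

*Proof.* Reveal more entries so that every $k_j\ge r$, which changes no surplus. Fix the pattern and any randomness of the estimator. Almost surely $M=\binom IHY^\top$ and $\mathrm{col}(U)=\mathrm{col}\binom IH$, where $(H,Y)$ has a density on $\mathbb R^{N+nr}$.

The observations are a polynomial map of $(H,Y)$ into a space of dimension $nr+\sum s_j<nr+N$. Outside a null set, $H$ and the observations determine $Y$. So, apart from this null set, the map is injective on the set where the estimator is correct. Near almost every point the map has constant rank, and in suitable coordinates it is a projection with fibres of positive dimension. By Fubini's theorem, the success set is null. ∎

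Our main result matches this count. Running times refer to real arithmetic, with the singular value decomposition as a polynomial-time primitive.

**Theorem 4 (recovery at the Grassmannian count).** *Assume (A) and $\sum_js_j\ge(1+\varepsilon)N$. There is a randomized algorithm, given the observations and $r,\kappa,\varepsilon$, for which the following holds with probability $1-O(1/m)$. For every $\delta\in(0,1)$, in time polynomial in $m$, $n$ and $\log(1/\delta)$, it returns*

1. *a subspace whose principal angles to $\mathrm{col}(U)$ satisfy $\|\sin\Theta\|_F\le\delta$, and*
2. *every column of $M$ with $k_j\ge r$, to within $\delta$.*

When every $k_j=r+1$, we may take $\varepsilon=(L^{C_0}/r)^{1/10}$. Thus $(1+\tilde O(r^{-1/10}))N$ columns suffice, and at least $N$ are needed. The proof occupies Sections 4–6.

## 4 Geometry at the ground truth

### 4.1 Averaging over row subsets

Let $P_T$ be the orthogonal projection onto the vectors that are supported on $T$ and orthogonal to $\mathrm{col}(U)$. For $|T|\ge r$, it is a uniformly random projection of rank $|T|-r$ in $\mathbb R^T$. Note that $P_{[m]}=I-UU^\top$.

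We need averages over $T$ for one fixed $U$. We obtain them by starting from $T=[m]$ and deleting one uniformly random row at a time.

**Lemma 5 (the equations are isotropic).** *W.o.p. over $U$, for every $1\le q\le m-r$, a uniform set $\Omega$ of size $r+q$ satisfies*
$$\mathbb EP_\Omega=\big(1\pm\tilde O(r^{-1/4})\big)\frac q{m-r}P_{[m]}.$$

*Proof.* Let $|T|=t=r+\ell$ with $\ell\ge2$, and put $p_i=P_Te_i$. Then $P_{T-i}=P_T-p_ip_i^\top/\|p_i\|^2$. We claim that, w.o.p.,
$$\frac1t\sum_{i\in T}\frac{p_ip_i^\top}{\|p_i\|^2}=\frac{1\pm\delta}{\ell}P_T,\qquad\delta\lesssim r^{-1/4}.\tag{4.1}$$

If $\ell\ge\sqrt r$, then $\|p_i\|^2=(1\pm\tilde O(\ell^{-1/2}))\ell/t$ for all $i$. The claim follows from $\sum p_ip_i^\top=P_T$.

If $\ell<\sqrt r$, write the range of $P_T$ as the column space of a standard $t\times\ell$ Gaussian matrix $G$ with rows $g_i^\top$. In the orthonormal basis $G(G^\top G)^{-1/2}$, the vector $p_i$ has coordinates $(G^\top G)^{-1/2}g_i$. By (2.2), both $G^\top G/t$ and $(\ell/t)\sum g_ig_i^\top/\|g_i\|^2$ equal $(1\pm\tilde O(\sqrt{\ell/t}))I$. This again gives (4.1).

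Let $\Psi_\ell$ be the average of $P_T$ over all sets of size $r+\ell$. Then
$$\Psi_{\ell-1}=\frac{\ell-1}{\ell}\Big(1\pm\frac\delta{\ell-1}\Big)\Psi_\ell,$$
up to an error $\pm O(m^{-D})P_{[m]}$ from the exceptional sets. Multiply these relations over $q<\ell\le m-r$. The leading factors telescope, and the relative errors add up to $O(\delta\log m)$. ∎

The matrix $U_\Omega$ is nearly square, so it has small singular values. The next lemma shows that the corresponding left and right singular vectors are jointly spread out as $\Omega$ varies.

**Lemma 6 (the nearly singular directions are spread out).** *Let $\ell$ be an integer with $\log^4m\le\ell\le r/4$, and let $\lambda=\ell^2/(mr)$. Let $\Omega$ be uniform of size $k$, where $|k-r|\le\ell$. W.o.p. over $U$,*
$$\mathbb ER_\Omega(\lambda)\preceq\frac{Cr}{\ell}I,\qquad\mathbb E\big[\lambda R_\Omega(\lambda)\otimes S_\Omega(\lambda)\big]\preceq CI.$$

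*Proof.* For $k\le t\le m$, put $\ell_t=\ell+t-k$ and $\lambda_t=h\ell_t$, where $h=\ell/(mr)$. Thus $\lambda_k=\lambda$. Fix $T$ of size $t+1$, and abbreviate $R=R_T(\lambda_t)$ and $S=S_T(\lambda_t)$.

*The diagonal of $R$.* We have $\lambda_t\operatorname{Tr}R=t+1-r+\lambda_t\operatorname{Tr}S$. By Lemma 2, w.o.p.,
$$\lambda_t\operatorname{Tr}R=\ell_t+O(\sqrt{\ell\ell_t}),\qquad\lambda_t\operatorname{Tr}R\ge\max(c\ell,\ell_t-2\ell)\ge c'\ell_t.$$
The law of $R$ is invariant under orthogonal conjugation. Given the eigenvalues $d_a\in[0,1]$ of $\lambda_tR$, each diagonal entry of $\lambda_tR$ is therefore distributed as $\sum d_ag_a^2/\sum g_a^2$ with standard Gaussians $g_a$. Its relative deviation from $\lambda_t\operatorname{Tr}R/(t+1)$ is $O(\log m/\sqrt{\ell_t})$ w.o.p. Hence, for all $i\in T$,
$$\Big|\frac1{(t+1)hR_{ii}}-1\Big|\le\delta_t:=C\sqrt{\ell/\ell_t}.\tag{4.2}$$

*One deletion.* Let $u_i^\top$ be row $i$ of $U$. At the parameter $\lambda_t$,
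$$R_{T-i}=R-\frac{Re_ie_i^\top R}{R_{ii}},\qquad S_{T-i}=S+\frac{Su_iu_i^\top S}{\lambda_tR_{ii}}.$$
Average over $i\in T$. Using (4.2), $hR\preceq I/\ell_t$ and $\sum_iSu_iu_i^\top S=S-\lambda_tS^2$, we get
$$\mathbb E_iR_{T-i}\preceq\Big(1+\frac{\delta_t}{\ell_t}\Big)R-hR^2,\qquad\mathbb E_i(S_{T-i}-S)\preceq\frac{1+\delta_t}{\ell_t}S-hS^2.$$
Since $R_{T-i}\preceq R$ and $S_{T-i}\succeq S$, we have $R_{T-i}\otimes S_{T-i}\preceq R_{T-i}\otimes S+R\otimes(S_{T-i}-S)$. Therefore
$$\mathbb E_i[R_{T-i}\otimes S_{T-i}]\preceq(R\otimes S)\Big(1+\frac{1+2\delta_t}{\ell_t}-hR\otimes I-I\otimes hS\Big).$$

*Moving the parameter.* We have $R_T(\lambda_{t+1})=R(I+hR)^{-1}$, and likewise for $S$. The matrices on the right above commute, and $(1+a-x-y)(1+x)(1+y)\le e^a$ for $x,y\ge0$. Define
$$\Phi_T=\lambda_{|T|}R_T(\lambda_{|T|})\otimes S_T(\lambda_{|T|}).$$
Since $\lambda_t/\lambda_{t+1}\le\exp(-\ell_t^{-1}+\ell_t^{-2})$, we obtain
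$$\mathbb E_iR_{T-i}(\lambda_t)\preceq e^{\delta_t/\ell_t}R_T(\lambda_{t+1}),\qquad\mathbb E_i\Phi_{T-i}\preceq e^{2\delta_t/\ell_t+\ell_t^{-2}}\Phi_T.$$

The exponents have bounded sum over $t$. Exceptional sets contribute negligibly, because $\|R_T\|$ and $\|\Phi_T\|$ are at most $1/\lambda\le m^2$. Finally, $\Phi_{[m]}\preceq I$ and $R_{[m]}(\lambda_m)\preceq I/\lambda_m$, where $\lambda_m\ge h(m-r)\ge\ell/(2r)$. ∎

### 4.2 Geometry based on Hessian

**Theorem 7 (Hessian at the ground truth).** *Assume (A), that every $s_j\ge1$, and that $\rho:=\sum_js_j/N$ lies in $[1,m]$. W.o.p., every nonzero tangent vector $\Delta$ at $U$ satisfies*
$$\left|\sqrt{\frac n{\rho r}\cdot\frac{\operatorname{hess}f(U)[\Delta,\Delta]}{\operatorname{hess}f_{\rm full}(U)[\Delta,\Delta]}}-1\right|\le\frac1{\sqrt\rho}+\tilde O\big((s/r)^{1/4}\big).$$
*If also $1+\varepsilon/2\le\rho\le3$, then w.o.p. every $A\in\mathbb R^{m\times r}$ satisfies*
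$$\Big(\sum_j\|P_{\Omega_j}Av_j\|^2\Big)^{1/2}\ge\frac{\varepsilon\sqrt r}5\,\|(I-UU^\top)A\|_F.\tag{4.3}$$

*Proof.* Almost surely each $U_{\Omega_j}$ has rank $r$, so $f$ is smooth near $U$. The residuals vanish at $U$. For $U^\top\Delta=0$, differentiating them gives
$$\operatorname{hess}f(U)[\Delta,\Delta]=\sum_j\|P_{\Omega_j}\Delta v_j\|^2,\qquad\operatorname{hess}f_{\rm full}(U)[\Delta,\Delta]=\sum_j\|\Delta v_j\|^2.$$
Write $v_j=\Xi^{1/2}g_j$ and $\Delta'=\Delta\Xi^{1/2}$. The second sum is $(1\pm\tilde O(\sqrt{r/n}))\,n\|\Delta'\|_F^2$, and $r/n\le s/r$.

Condition on the sampling sets. Consider the Gaussian map $J:\Delta'\mapsto(P_{\Omega_j}\Delta'g_j)_j$ on the tangent space. The coefficient of $g_{ja}$ sends $\Delta'$ to $P_{\Omega_j}\Delta'e_a$ in block $j$. These coefficients are orthogonal and have squared Frobenius norm $s_j$. Moreover,
$$\mathbb EJJ^\top\preceq rI,\qquad\mathbb EJ^\top J=\Big(\sum_jP_{\Omega_j}\Big)\otimes I_r.$$

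By Lemma 5 and (2.2), w.o.p. $\sum_jP_{\Omega_j}=(1\pm\tilde O(r^{-1/4}))\rho rP_{[m]}$. Lemma 1 now gives
$$\left|\frac{\|J\Delta'\|}{\sqrt{\rho r}\,\|\Delta'\|_F}-1\right|\le\frac1{\sqrt\rho}+\tilde O\big((s/r)^{1/4}\big).$$
This proves the first assertion. For (4.3), take $\Delta=(I-UU^\top)A$ and use $\Xi\succeq I$, assumption (A), and $\sqrt{1+\varepsilon/2}-1\ge0.22\,\varepsilon$. ∎

## 5 Choosing a chart

We now assume the hypotheses of Theorem 4. Select columns with positive surplus until their total surplus first reaches $(1+\varepsilon)N$. This total is at most $3N$, and the number $n'$ of selected columns satisfies $N/s\le n'\le3N$.

Put $n_0=\lfloor\varepsilon n'/18\rfloor$. Set aside the $3n_0$ selected columns of smallest surplus, in three batches of size $n_0$. Their total surplus is at most $\varepsilon N/2$. The other selected columns are the *main columns*, and (4.3) applies to them. With $\eta=m/n_0$, we have
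$$1/r\le\eta\le C\varepsilon^9L^{-C_0},\qquad n'\le Cm/(\varepsilon\eta).\tag{5.1}$$

The spectral step below has error $\sqrt\eta$, which is not small enough for Section 6. The third batch improves the exponent.

**Proposition 8.** *From the three batches one can compute, in polynomial time, an orthonormal $X_0$ such that w.o.p. $\|X_0-U\|_\diamond\lesssim\eta^{2/3}$ for a suitable orthonormal basis $U$ of the true subspace.*

*Proof.* Keep a uniformly random set of $r$ entries in each of these columns. We use the following observation twice.

> $(*)$ Suppose that $X=UQ+E$, with $\|Q^{-1}\|\le C$ and $\|E\|_\diamond=o(1)$. Then every orthonormal basis of $\mathrm{col}(X)$ is within $O(\|E\|_\diamond)$, in the norm $\|\cdot\|_\diamond$, of an orthonormal basis of $\mathrm{col}(U)$.

To see this, multiply $U+EQ^{-1}$ by the inverse square root of its Gram matrix, which is $I+O(\|E\|)$. Then use $\|U\|_\diamond\le C$.

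*Step 1: a spectral estimate.* Put $q_1=r/m$ and $q_2=r(r-1)/(m(m-1))$. Let $\hat K$ be the average over the first batch of
$$q_2^{-1}\mu\mu^\top-(q_2^{-1}-q_1^{-1})\operatorname{diag}(\mu\mu^\top).\tag{5.2}$$
Its mean is $K=U\Xi U^\top$. W.o.p., the entries of $\mu$ are $\tilde O(\sqrt{r/m})$, so $\|\mu\|^2\lesssim r^2/m$. Thus (5.2) is a difference of two positive semidefinite matrices of norm $\tilde O(m)$, whose means have norm $\tilde O(1)$. By (2.2), $\|\hat K-K\|\lesssim\sqrt\eta$. By the Davis–Kahan theorem, the top $r$ eigenvectors form a matrix $X_1$ with $\|X_1-U\|\lesssim\sqrt\eta$ for a suitable basis $U$.

Let $B$ be the set of rows of $X_1$ of norm above $\sqrt{r/m}\log m$, and obtain $X'$ by setting them to zero. Each such row differs from that of $U$ by at least $\sqrt{r/m}$, so $|B|\lesssim\eta m$. If $B$ is nonempty, then $r/m<\log^{-2}m$, and Lemma 2 gives $\|U_B\|=o(1)$. In either case, $\|X'-U\|=o(1)$ and $\|X'\|_\diamond\lesssim1$.

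*Step 2: accuracy in every row.* Form $\hat K'$ in the same way from the second batch. Then
$$\hat K'X'=U(\Xi U^\top X')+(\hat K'-K)X',$$
and the last term has operator norm $\tilde O(\sqrt\eta)$.

By (2.3), $\|X'^\top\mu\|\lesssim r^{3/2}/m$. Row $i$ of the product of (5.2) with $X'$ therefore has norm $\tilde O(\sqrt m)$. It vanishes unless entry $i$ is observed, which has probability $r/m$. By (2.2), each row of $(\hat K'-K)X'$ has norm
$$\tilde O\big(\sqrt{r/n_0}+\sqrt m/n_0\big)=\tilde O\big(\sqrt{\eta r/m}\big).$$
By $(*)$, orthonormalizing $\hat K'X'$ gives $X=U+E$ with $\|E\|_\diamond\lesssim\sqrt\eta$.

*Step 3: a correction whose mean spans the true subspace.* Put $\theta=\eta^{1/3}$, $\ell=\lceil\theta r\rceil$ and $t=r-\ell$. Note that $\ell\ge r^{2/3}$.

For a column $Uv$ of the third batch, choose a uniform subset $T$ of $t+1$ observed positions. For $S\subseteq T$, put $y_S=X_S^+\mu_S$, unless $X_S$ has a singular value below $1/m$, in which case put $y_S=0$. With $x_i^\top$ denoting row $i$ of $X$, define
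$$w_i=\mu_i-x_i^\top y_{T-i},\qquad Z=\frac{m-t}{t+1}\sum_{i\in T}w_ie_iy_{T-i}^\top,\qquad H=\frac1{t+1}\sum_{i\in T}y_{T-i}y_{T-i}^\top.$$
Let $\bar Z$ and $\bar H$ be the batch averages. We take $X_0$ to be an orthonormal basis of $\mathrm{col}(\bar Z+X\bar H)$.

If $i$ is uniform in $T$, then $S=T-i$ is a uniform set of size $t$, and $i$ is uniform outside $S$. The rows of $(Uv-Xy_S)y_S^\top$ indexed by $S$ vanish. Hence $\mathbb EZ=\mathbb E[(Uv-Xy_S)y_S^\top]$. With $Q=\mathbb E[vy_S^\top]$, this gives the exact identity
$$\bar Z+X\bar H=U(Q+\bar H-\mathbb EH)+E(\bar H-\mathbb EH)+(\bar Z-\mathbb EZ).\tag{5.3}$$

*The first two terms of (5.3).* W.o.p., the singular values of $U_T$ are at least $c\theta\sqrt{r/m}$, while $\|E_T\|\lesssim\theta^{3/2}\sqrt{r/m}$. Therefore
$$\Gamma:=X_TX_T^\top=\big(1\pm\tilde O(\sqrt\theta)\big)U_TU_T^\top,\qquad\|\Gamma^{-1}\|\le\frac{Cm}{\theta^2r}.\tag{5.4}$$
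Given such a $T$, the Gaussian vector $\mu_T$ has covariance $\lesssim\Gamma$. Each $y_S$ then has covariance $\lesssim I$, and $\|y_S\|^2\lesssim r$ w.o.p. By (2.2), $\|\bar H-\mathbb EH\|\lesssim\sqrt{r/n_0}\le\sqrt\eta$.

Also, w.o.p., $X_S^+U_S=X_S^+X_S+\tilde O(\sqrt\theta)$ in operator norm, and $X_S^+X_S\succeq c(m/r)X_S^\top X_S$. Since $\mathbb EX_S^\top X_S=(t/m)I$, the matrix
$$Q=\Xi\big(\mathbb E[X_S^+X_S]+\tilde O(\sqrt\theta)\big)$$
has bounded inverse. So does $Q+\bar H-\mathbb EH$. The second term of (5.3) is $\tilde O(\eta)$ in the norm $\|\cdot\|_\diamond$.

*The residuals.* Block inversion gives $w=D\Gamma^{-1}\mu_T$, where $D$ is diagonal with $D_{ii}=1/(\Gamma^{-1})_{ii}$. With $U$ in place of $X$, this number would be the $i$-th diagonal entry of the projection onto $\{x\in\mathrm{col}(U):x_{T-i}=0\}$. That is a uniformly random $\ell$-dimensional subspace of a space of dimension $m-t$. By (5.4) and $\ell^{-1/2}\le\sqrt\theta$, w.o.p.
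$$D=\big(1\pm\tilde O(\sqrt\theta)\big)\frac\ell{m-t}I_T.$$

Given $T$, the covariance of $w$ is $\lesssim D\Gamma^{-1}D$. The diagonal of this matrix is $D$, so $w_i^2\lesssim\theta r/m$ w.o.p. Splitting $D$ into its scalar part and a remainder gives
$$D\Gamma^{-1}D\lesssim\frac{\theta^2r^2}{m^2}\Big(\Gamma^{-1}+\frac m{\theta r}I_T\Big).$$
By (5.4), $\Gamma^{-1}\preceq CR_T(\ell^2/(mr))$. Lemma 6 and $\mathbb EI_T\preceq(r/m)I$ now yield $\|\mathbb Eww^\top\|\lesssim\theta r^2/m^2$.

*The last term of (5.3).* Row $i$ of $Z$ has squared norm $\tilde O(\theta m)$ and vanishes unless $i\in T$. By (2.2), the rows of $\bar Z-\mathbb EZ$ have norm $\tilde O(\sqrt{\theta\eta r/m})$.

For the operator norm, we have $\|Z\|\lesssim\sqrt{\theta mr}$ and $Z^\top Z\lesssim\theta mH$, so $\|\mathbb EZ^\top Z\|\lesssim\theta m$. Next, $y_{T-i}$ lies in the row space of $X_T$ and satisfies $X_Ty_{T-i}=\mu_T-w_ie_i$. Thus $y_{T-i}=y_T-w_iX_T^+e_i$, and
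$$Z=\frac{m-t}{t+1}\,wy_T^\top-\frac{m-t}{t+1}\operatorname{diag}(w_i^2)(X_T^+)^\top.$$
The second summand has norm $\tilde O(\sqrt{m/r})$. Consequently
$$\|\mathbb EZZ^\top\|\lesssim\frac{m^2}r\|\mathbb Eww^\top\|+\frac mr\lesssim\theta m.$$
By (2.2), $\|\bar Z-\mathbb EZ\|\lesssim\sqrt{\theta\eta}=\eta^{2/3}$. Applying $(*)$ to (5.3) completes the proof. ∎

## 6 Geometry on the whole chart

### 6.1 A modified cost

Condition on a successful outcome of Proposition 8. Until the last paragraph of this section, $j$ runs over the main columns, which are independent of $X_0$ given $U$, and $M$ denotes the matrix they form.

In the chart (2.1), the ground truth is $X_\star=U(X_0^\top U)^{-1}$. We have $M=X_\star Y_\star^\top$, where $Y_\star$ has rows $y_j^\star=X_0^\top Uv_j$. Also, $\|X_\star-X_0\|_\diamond\lesssim\eta^{2/3}$. Set
$$\ell_j=\max\{s_j,\lceil L^{C_1}r\eta^{2/3}\rceil\},\qquad\lambda_j=\ell_j^2/(mr).$$
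By (2.3), we can choose the absolute constant $C_1$ so that, w.o.p., for all $j$,
$$\|(X_0-U)_{\Omega_j}\|^2\le\lambda_j,\qquad\|(X_\star-X_0)_{\Omega_j}\|^2\le\lambda_j.\tag{6.1}$$
For $C_0$ large, (5.1) gives $r^{1/3}\le\ell_j\le r/4$, so Lemma 6 applies to each main column.

Write $X_j=(X_0)_{\Omega_j}$, and define weights and ridge estimates
$$\Lambda_j=\lambda_j(X_jX_j^\top+\lambda_jI)^{-1},\qquad y_j^0=(X_j^\top X_j+\lambda_jI)^{-1}X_j^\top\mu_j.$$
For a matrix $W$ with columns $w_j$, let $\|W\|_\Lambda^2=\sum_jw_j^\top\Lambda_jw_j$, with associated bilinear form $\langle\cdot,\cdot\rangle_\Lambda$. This involves only observed positions. For a matrix $B$ with rows $b_j^\top$, define the norm
$$\nu(B)=\sup_{\|A\|_F=1}\|AB^\top\|_\Lambda=\Big\|\sum_j\Lambda_j\otimes b_jb_j^\top\Big\|^{1/2}.$$
Since $\|\Lambda_j\|=1$, we have $\max_j\|b_j\|\le\nu(B)\le\|B\|_F$.

Let $Y_0$ have rows $y_j^0$, and put $\alpha=\varepsilon\sqrt r/10$. The modified cost on $\mathcal X$ is
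$$F(X)=\frac12\min_{Y\in\mathcal Y}\|XY^\top-M\|_\Lambda^2,\qquad\mathcal Y=\{Y:\nu(Y-Y_0)\le\alpha/20\}.\tag{6.2}$$
Evaluating $F$ is a convex program. Let $\nabla(X,Y)$ be the gradient of $\frac12\|XY^\top-M\|_\Lambda^2$ with respect to $X$ along $\mathcal X$.

### 6.2 Geometry based on gradient

**Theorem 9 (landscape on the chart).** *Under the hypotheses of Theorem 4, w.o.p. $F(X_\star)=0$, and the following hold for every $X\in\mathcal X$ and every minimizer $Y$ in (6.2):*
$$F(X)\ge\frac{\varepsilon^2r}{250}\|X-X_\star\|_F^2,\qquad\langle\nabla(X,Y),X-X_\star\rangle\ge\frac{16}9F(X).$$
*In particular, $X_\star$ is the only local minimum of $F$.*

*Proof.* Abbreviate $R_j=R_{\Omega_j}(\lambda_j)$, $S_j=S_{\Omega_j}(\lambda_j)$ and $\hat S_j=(X_j^\top X_j+\lambda_jI)^{-1}$. By (6.1), the regularized Gram matrices of $X_j$ and $U_{\Omega_j}$ are within a factor of three of each other. Therefore
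$$\tfrac13P_{\Omega_j}\preceq\tfrac13\lambda_jR_j\preceq\Lambda_j\preceq3\lambda_jR_j,\qquad\hat S_j\preceq3S_j.\tag{6.3}$$

*The true coefficients are feasible.* The error of the ridge estimate is
$$b_j:=y_j^0-y_j^\star=\hat S_j\big(X_j^\top(X_\star-X_0)_{\Omega_j}-\lambda_jI\big)y_j^\star.$$
Given a set $\Omega_j$ satisfying (6.1), this is a centered Gaussian vector with covariance at most
$$2\kappa^2\hat S_j(\lambda_jX_j^\top X_j+\lambda_j^2I)\hat S_j=2\kappa^2\lambda_j\hat S_j\preceq6\kappa^2\lambda_jS_j.$$
Lemma 2 gives $\|b_j\|^2\lesssim\ell_j$ w.o.p. Lemma 6 and (6.3) give $\|\mathbb E[\Lambda_j\otimes b_jb_j^\top]\|\lesssim\lambda_j$. By (2.2), (5.1) and $\sum s_j^2\le3sN$,
$$\nu(Y_0-Y_\star)^2\lesssim\sum_j\lambda_j+\max_j\ell_j\lesssim\frac{r\eta^{1/3}}\varepsilon+s\le C\varepsilon^2rL^{-C_0/3}.$$
For $C_0$ large, it follows that $Y_\star\in\mathcal Y$. Hence $F(X_\star)=0$.

*The bilinear term is small everywhere.* Let $X\in\mathcal X$ and $Y\in\mathcal Y$, and put $A=X-X_\star$ and $B=Y-Y_\star$. Then $\nu(B)\le\alpha/10$ and
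$$W:=XY^\top-M=AY_\star^\top+X_\star B^\top+AB^\top.$$
Since $X_0^\top A=0$ and $\|X_0-U\|=o(1)$, we have $\|(I-UU^\top)AX_0^\top U\|_F\ge(1-o(1))\|A\|_F$. Using (6.3), $P_{\Omega_j}X_\star=0$ and (4.3), we get
$$\|AY_\star^\top+X_\star B^\top\|_\Lambda\ge\Big(\frac13\sum_j\|P_{\Omega_j}Ay_j^\star\|^2\Big)^{1/2}\ge\alpha\|A\|_F.$$
Thus
$$\|W\|_\Lambda\ge\tfrac9{10}\alpha\|A\|_F,\qquad\|AB^\top\|_\Lambda\le\tfrac19\|W\|_\Lambda.\tag{6.4}$$
The first inequality gives the lower bound on $F$.

*The gradient.* The identity $AY^\top=W+AB^\top-XB^\top$ and (6.4) give
$$\langle\nabla(X,Y),A\rangle=\langle W,AY^\top\rangle_\Lambda\ge\tfrac89\|W\|_\Lambda^2-\langle W,XB^\top\rangle_\Lambda.\tag{6.5}$$
If $Y$ is a minimizer, moving it toward $Y_\star\in\mathcal Y$ cannot lower the objective. So $\langle W,XB^\top\rangle_\Lambda\le0$, which proves the second inequality.

Finally, let $X\ne X_\star$. Moving $X$ slightly toward $X_\star$ with $Y$ fixed strictly lowers the objective, and therefore lowers $F$. ∎

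### 6.3 Proof of Theorem 4

Put $\beta=\nu(Y_0)+\alpha/20$. This bounds $\nu$ on $\mathcal Y$, so $\|\nabla(X,Y)\|_F\le\beta\|W\|_\Lambda$. We have $\alpha\ge1$, and $\beta\le\|Y_\star\|_F+\alpha$ is polynomially bounded in $m$ w.o.p.

Starting from $X_0$, repeat the following step. Find $Y\in\mathcal Y$ with $\|XY^\top-M\|_\Lambda^2\le2F(X)+\xi^2$, and update
$$X\leftarrow X-\frac1{2\beta^2}\nabla(X,Y).$$
The set $\mathcal Y$ has a separation oracle given by a top eigenvector. It lies between the Frobenius balls of radii $\alpha/20$ and $\sqrt{n'}\alpha/20$ around $Y_0$. The ellipsoid method therefore finds $Y$ in time polynomial in $m$ and $\log(1/\xi)$.

We now account for this inexactness. Let $W_{\rm opt}$ be the residual of an exact minimizer. Optimality over a convex set gives
$$\|W-W_{\rm opt}\|_\Lambda\le\xi,\qquad\langle W_{\rm opt},AY_\star^\top-W_{\rm opt}\rangle_\Lambda\ge0.$$
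Since $-XB^\top=AY_\star^\top-W$, it follows that
$$-\langle W,XB^\top\rangle_\Lambda\ge-\xi\beta\|A\|_F-\xi^2.$$
By (6.4) and (6.5), the next error $A'$ satisfies
$$\|A'\|_F^2\le\|A\|_F^2-\Big(\frac89-\frac14\Big)\frac{\|W\|_\Lambda^2}{\beta^2}+\frac{\xi\|A\|_F}\beta+\frac{\xi^2}{\beta^2}\le\Big(1-\frac{\alpha^2}{4\beta^2}\Big)\|A\|_F^2+C\xi^2.$$

The initial error is at most $\sqrt r$. With $\xi=c\delta'/\beta$, we reach $\|X-X_\star\|_F\le\delta'$ after $O(\beta^2\log(m/\delta'))$ steps. By Section 2.1, this gives $\|\sin\Theta\|_F\le\delta'$.

It remains to complete all the original columns with $k_j\ge r$. We return $XX_{\Omega_j}^+\mu_j$. A standard $r\times r$ Gaussian matrix has smallest singular value below $x/\sqrt r$ with probability at most $Cx$ (Edelman, 1988). Hence, with probability $1-O(1/m)$, all these $U_{\Omega_j}$ have smallest singular value at least $1/(2nm^2)$, and $\|M\|_F$ is polynomially bounded in $m$ and $n$. Taking $\delta'=\delta/(mn)^C$ makes each completed column accurate to within $\delta$. None of the events used depends on $\delta$. ∎

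## 7 Discussion

We end with four questions that our results leave open.

**The exact count.** We have not optimized the exponent $1/10$, and our proof needs some excess over $N$. Can $N+O(1)$ columns with $r+1$ random entries each be completed in polynomial time? This would require much finer control of the Hessian than Theorem 7 provides.

**Small ranks and narrower matrices.** Assumption (A) requires the rank to exceed every surplus by a polylogarithmic factor. Both Lemma 1 and the initialization use this gap. Our proof does not address bounded ranks or bounded aspect ratios.

**The unmodified cost.** Theorem 7 concerns $f$ only at the ground truth, and Theorem 9 concerns the modified cost $F$. We do not know whether Riemannian gradient descent on $f$ itself succeeds at the same count.

**Deterministic subspaces.** The randomness of $U$ enters through the regularity of its row subsets, as in Lemma 2, (4.1) and (4.2). It would be useful to find a simple deterministic condition under which the dimension of the Grassmannian remains the threshold.
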